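\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[2]{\medskip\noindent\emph{Step #1 --- #2.}\ }
\allowdisplaybreaks

\begin{document}
\title{The Exact Sample Complexity of Q-learning\\ in High-frequency Market Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many quotes $\eps$-greedy Q-learning needs in the market making model of Zheng and Ding (2024). For time increment $\Delta$ and learning rate $k^{-\omega}$, $\omega\in(\frac12,1)$, they bounded the sample complexity by a power of $1/\Delta$ whose exponent grows with the number of price and inventory levels, and asked for a tight bound. When the optimal policy is unique and the initial value is optimistic or pessimistic, we show that the sample complexity at accuracy $\eps$ and confidence $1-\delta$ equals
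\[
(1+o(1))\max\Big\{\Big(\frac{(1-\omega)\log(1/\eps)}{\rho\Delta}\Big)^{\frac1{1-\omega}},\ \Big(\frac{z_\delta}{\eps}\Big)^{\frac2\omega}\Big\}
\]
as $\Delta,\eps\to0$ at any relative speed. Here $\rho$ is an explicit eigenvalue and $z_\delta$ is an explicit Gaussian quantile. We also prove that in every market of the model, constant, polynomial and rescaled linear learning rates all need order $\Delta^{-2}$ quotes to reach a fixed accuracy, unless the initial value is already correct. The exponent $2$ is sharp. Finally, we obtain matching bounds for the tradeoff between error and complexity. They show that $\omega=2/3$ is the best exponent for learning the continuous-time value function.
\end{abstract}

\tableofcontents

\section{Introduction}

A market maker earns the spread between her bid and ask quotes and bears the risk of the inventory that she accumulates. Following \citet{AS08} and \citet{GLF13}, her problem is usually written as a continuous-time Markov decision process (MDP). If the order flow is unknown, she can revise her quotes every $\Delta$ units of time and apply reinforcement learning to the resulting discrete-time MDP. A small $\Delta$ makes that MDP more faithful to the market, but each observation then carries less information.

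\citet{ZD24} gave a theoretical account of this tradeoff. They showed that the discretization error is $O(\Delta)$. For $\eps$-greedy Q-learning with learning rate $k^{-\omega}$, $\omega\in(\frac12,1)$, their Theorem 2 states that accuracy $\eps$ is reached after
\begin{equation}\label{eq:ZD}
\widetilde O\Big(\eps^{-\frac2\omega}\Delta^{6-\frac2\omega-(|\cS_X|+|\cS_Y|)(3+\frac1\omega)}+\Delta^{\frac{1-|\cS_X|-|\cS_Y|}{1-\omega}}\Big)
\end{equation}
iterations. Here $|\cS_X|$ and $|\cS_Y|$ are the numbers of price and inventory levels, and we display only the powers of $\Delta$ and $\eps$. In their nine-state example the first term is about $\eps^{-4}\Delta^{-28}$. They left open whether the bound can be sharpened or made tight.

We answer this question for the same algorithm and the same model. Theorem \ref{thm:exact} gives the sample complexity up to a factor $1+o(1)$. The power of $1/\Delta$ is $1/(1-\omega)$ for state spaces of every size, and it is not multiplied by any power of $1/\eps$. For $\omega$ near $\frac12$ the answer is about $\max\{\Delta^{-2},\eps^{-4}\}$.

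We then ask whether another learning rate would do better. Theorem \ref{thm:barrier} shows that none of the usual ones can beat $\Delta^{-2}$. Thus the calendar time $n\Delta$ spent on learning diverges with the quoting frequency, although the whole state space is explored in calendar time $O(1)$.

The closest results come from the general theory of Q-learning, in which the effective horizon plays the role of $1/\Delta$. A transient term with exponent $1/(1-\omega)$ appears in the upper bounds of \citet{EM03} and \citet{Wai19}. For a fixed behavior policy and a constant learning rate, \citet{Li24} proved a bound with the fourth power of the horizon, and \citet{Peng26} improved its transient term. Applied directly to the present model, these bounds have order $\Delta^{-4}\eps^{-2}$. Rescaling by the mean reward, which is $O(\Delta)$, would at best give $\Delta^{-2}\eps^{-2}$. \citet{Li24} also gave a matching lower bound, which exploits the overestimation caused by the maximum \citep{TS93} in a specially built MDP with tied actions. Our lower bound comes from overestimation too, but it holds in each market, with or without ties. \citet{NC25} gave upper bounds for time-varying softmax exploration.

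Gaussian limits described by a Lyapunov equation are classical in stochastic approximation \citep{BMP90}; for Q-learning see \citet{DM20}. \citet{Liu25} and \citet{Rub26} treat averaged iterates under a fixed behavior policy, and \citet{Wang26} studies the correction due to the maximum in the synchronous case. In our limit the discount factor tends to one, the mixing time diverges and the action gaps vanish simultaneously, while the behavior policy depends on the iterates. The vanishing of the gaps was pointed out by \citet{Baird94} and \citet{TBO19}, who responded by modifying the algorithm. Theorem \ref{thm:barrier} quantifies the cost of leaving it unmodified. For controlled diffusions, \citet{BK23} and \citet{Yao26} give upper bounds that display the effect of $\Delta$. To our knowledge, neither an asymptotically exact formula nor a lower bound of our type was previously known.

Section \ref{sec:model} recalls the model and Section \ref{sec:disc} its discretization. Section \ref{sec:main} states our results, and Section \ref{sec:concl} discusses what remains open. The proofs are collected in the appendices.

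\section{High-frequency Market Making Model}\label{sec:model}

We use the continuous-time MDP $\cM_0$ of \citet{ZD24}. Fix a tick size $\delta_P>0$ and integers $N_P\ge2$ and $N_Y\ge1$, so that both the price and the inventory can move.

\paragraph{States and actions.}
A state $s=(x,y)\in\cS=\cS_X\times\cS_Y$ consists of a mid-price and an inventory, where
\[
\cS_X=\{k\delta_P/2:1\le k\le 2N_P-1\},\qquad \cS_Y=\{-N_Y,\dots,N_Y\}.
\]
An action $a\in\cA(s)$ consists of an ask $p^{\rm ask}>x$ and a bid $p^{\rm bid}<x$ in $\{0,\delta_P,\dots,N_P\delta_P\}$. The ask is omitted when $y=-N_Y$, and the bid is omitted when $y=N_Y$.

\paragraph{Events and rewards.}
At $(s,a)$ up to four events can occur. Event $j$ has rate $\nu_j(s,a)$, pays $r_j(s,a)$ and leads to the state $s_j$:
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Event & Rate $\nu_j$ & Reward $r_j$ & New state $s_j$\\\hline
price moves up or down & $\lambda_{\pm}(x,a)$ & $\pm y\delta_P/2$ & $(x\pm\delta_P/2,y)$\\
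ask is filled & $\lambda(p^{\rm ask}-x)$ & $p^{\rm ask}-x-c_f$ & $(x,y-1)$\\
bid is filled & $\lambda(x-p^{\rm bid})$ & $x-p^{\rm bid}-c_f$ & $(x,y+1)$\\\hline
\end{tabular}
\end{center}
Events that would leave $\cS$ are absent. Here $\lambda(d)=\alpha e^{-\kappa d}$ with $\alpha,\kappa>0$, and $c_f\ge0$ is a fee. The agent also pays an inventory penalty at rate $\psi(y)=\phi y^2$, and discounts at rate $\gamma>0$. The following assumption of \citet{ZD24} is in force throughout.

\begin{assumption}\label{as:rates}
Every price move that stays in $\cS_X$ has a positive rate under every action.
\end{assumption}

\paragraph{The value function.}
For $V\in\mathbb R^{\cS}$ put
\[
H(s,a,V):=\sum_j\nu_j(s,a)\big(r_j(s,a)+V(s_j)-V(s)\big)-\psi(y)-\gamma V(s).
\]
The optimal value function $V_0^*$ is the unique solution of $\max_aH(s,a,V)=0$, $s\in\cS$ \citep{Kak71}. We call
\[
\zeta_j(s,a):=r_j(s,a)+V_0^*(s_j)-V_0^*(s)
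\]
the \emph{gain} of event $j$. Some of our results require a unique optimal policy, as does Theorem 1 of \citet{ZD24}.

\begin{assumption}\label{as:unique}
For each $s$, the function $H(s,\cdot,V_0^*)$ has a unique maximizer $\pi^*(s)$.
\end{assumption}

\section{Time-discretization and Its Error}\label{sec:disc}

In one step of the discrete-time MDP $\cM_\Delta$, event $j$ occurs with probability $\nu_j\Delta$. The two price moves exclude each other, and we take the price move and the two fills to be conditionally independent. Rewards and displacements of simultaneous events add up. The penalty is $\psi(y)\Delta$ and the discount factor is $\theta:=e^{-\gamma\Delta}$. Let $V_\Delta^*$ and $Q_\Delta^*$ be the optimal value function and Q function.

All norms are maximum norms, and $\Delta$ is always sufficiently small. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the market and on the fixed parameters of the algorithm, but never on $\Delta$ or on the accuracy.

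Write $S_k,a_k,R_k$ for the state, action and reward at step $k\ge0$. Let $\cF_k$ be the history up to and including $S_k$, and let $J_k$ be the indicator that some event occurs at step $k$. Then
\begin{equation}\label{eq:basic}
P(J_k=1\mid\cF_k,a_k)\le C\Delta,\qquad |R_k|\le C(\Delta+J_k),\qquad S_{k+1}=S_k\ \text{ if }J_k=0.
\end{equation}
Event $j$ occurs alone with probability $\nu_j\Delta+O(\Delta^2)$, and several events occur together with probability $O(\Delta^2)$. Hence, for every $V$,
\begin{equation}\label{eq:onestep}
E[R_k+\theta V(S_{k+1})-V(S_k)\mid\cF_k,a_k]=\Delta H(S_k,a_k,V)+O(\Delta^2\|V\|).
\end{equation}
We need the following mild refinement of Theorem 1 of \citet{ZD24}.

\begin{lem}\label{lem:disc}
We have $\|V_\Delta^*-V_0^*\|\le C\Delta$ and $Q_\Delta^*(s,a)-V_\Delta^*(s)=\Delta H(s,a,V_0^*)+O(\Delta^2)$. Under Assumption \ref{as:unique}, there are $g_0>0$ and $\dot V\in\mathbb R^{\cS}$ such that
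\[
V_\Delta^*(s)-Q_\Delta^*(s,a)\ge g_0\Delta\quad\text{for }a\ne\pi^*(s),\qquad V_\Delta^*=V_0^*+\Delta\dot V+O(\Delta^2).
\]
\end{lem}

\section{Sample Complexity}\label{sec:main}

\subsection{Q-learning with polynomial learning rates}

The algorithm starts from any state and from a constant table $Q_0\equiv q_0$, where $q_0$ does not depend on $\Delta$. Put $V_k(s):=\max_aQ_k(s,a)$. Step $k$ changes one entry:
\[
Q_{k+1}(S_k,a_k)=Q_k(S_k,a_k)+h_k\big(R_k+\theta V_k(S_{k+1})-Q_k(S_k,a_k)\big).
\]
Here $h_k=\beta_N$ if step $k$ is the $N$th visit to the pair $(S_k,a_k)$, and $(\beta_N)_{N\ge1}$ is the learning rate.

Under $\eps$-greedy exploration, the action is uniform on $\cA(S_k)$ with some probability and is greedy for $Q_k$ otherwise. As in \citet{ZD24}, the exploration probability is at least a fixed $\eps_0\in(0,1]$, and equals $\eps_0$ once the state has been visited a fixed number of times. In particular,
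\begin{equation}\label{eq:explore}
P(a_k=a\mid\cF_k)\ge\eps_0/|\cA(S_k)|\qquad\text{for all }a\in\cA(S_k).
\end{equation}
The sample complexity is the number of iterations from which the error guarantee holds:
\[
n^*(\Delta,\eps,\delta):=\inf\big\{n:\ P(\|V_m-V_\Delta^*\|>\eps)\le\delta\ \text{ for every }m\ge n\big\}.
\]

Our formula involves two constants of the continuous-time model. Under Assumption \ref{as:unique}, let $\pi^b(\cdot|s)$ be the policy that is uniform with probability $\eps_0$ and plays $\pi^*(s)$ otherwise. Let $G^*$ and $G^b$ be the generators of the state process of $\cM_0$ under $\pi^*$ and $\pi^b$. Both are irreducible. With $\mu$ the stationary law of $G^b$, set
\[
d(s):=\mu(s)\,\pi^b(\pi^*(s)|s),\qquad \sigma^2(s):=\sum_j\nu_j(s,\pi^*(s))\,\zeta_j(s,\pi^*(s))^2,
\]
\[
A:=\operatorname{diag}(d^{1-\omega})(\gamma I-G^*),\qquad \Gamma:=\operatorname{diag}(d^{1-2\omega}\sigma^2).
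\]
By the Perron--Frobenius theorem, the eigenvalue $\rho$ of $A$ with the smallest real part is real and has positive left and right eigenvectors. Multiplying $A\one=\gamma d^{1-\omega}$ by the left one gives
\[
0<\gamma\min_sd(s)^{1-\omega}\le\rho\le\gamma\max_sd(s)^{1-\omega}.
\]
Let $\Sigma:=\int_0^\infty e^{-tA}\Gamma e^{-tA^{\top}}dt$, which solves $A\Sigma+\Sigma A^\top=\Gamma$. For $Z\sim N(0,\Sigma)$, define $z_\delta$ by
\[
P(\|Z\|>z_\delta)=\delta .
\]
We check in the proof that $\Sigma\ne0$, so $z_\delta$ is well defined and positive.

\begin{thm}\label{thm:exact}
Under Assumptions \ref{as:rates} and \ref{as:unique}, run $\eps$-greedy Q-learning with $\beta_k=k^{-\omega}$, $\omega\in(\frac12,1)$. Fix $\delta\in(0,1)$ and put
\[
n_{\rm init}:=\Big(\frac{(1-\omega)\log(1/\eps)}{\rho\Delta}\Big)^{\frac1{1-\omega}},\qquad n_{\rm noise}:=\Big(\frac{z_\delta}{\eps}\Big)^{\frac2\omega}.
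\]
\begin{enumerate}
\item[(i)] With probability tending to one as $\Delta\to0$, the greedy policy of $Q_n$ is $\pi^*$ for all $n\ge C\Delta^{-1/(1-\omega)}$.
\item[(ii)] As $(\Delta,\eps)\to(0,0)$, we have $n^*(\Delta,\eps,\delta)\le(1+o(1))\max\{n_{\rm init},n_{\rm noise}\}$.
\item[(iii)] If $q_0>\max_sV_0^*(s)$ or $q_0<\min_sV_0^*(s)$, then
\[
\lim_{(\Delta,\eps)\to(0,0)}\ \frac{n^*(\Delta,\eps,\delta)}{\max\{n_{\rm init},n_{\rm noise}\}}=1 .
\]
\end{enumerate}
\end{thm}

The term $n_{\rm init}$ is the time needed to forget the initial table, and $n_{\rm noise}$ is the time needed for the fluctuations to fall below $\eps$. The second term does not involve $\Delta$. When it dominates, faster quoting has no first-order cost in iterations. Also, $\rho$ and $z_\delta$ have finite positive limits as $\eps_0\to0$. The factor $\eps_0^{-3-1/\omega}$ in the bound of \citet{ZD24} is therefore absent from the leading term, although $\eps_0$ affects how soon the limit is approached.

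\subsection{A barrier for general learning rates}

We now drop Assumption \ref{as:unique} and allow any exploration rule that satisfies \eqref{eq:explore}. The learning rate may depend on $\Delta$. We call it \emph{regular} if $\beta_k\in(0,1]$ is nonincreasing and $k\beta_k$ is nondecreasing. For the lower bound we also require, for a constant $K_0$, that
\begin{equation}\label{eq:nofreeze}
\min\Big\{\frac1\Delta,\ \sum_{i\le k}\beta_i\Big\}\le K_0\,k\beta_k\qquad\text{for all }k.
\end{equation}
Both conditions hold for all constant rates, for $bk^{-\omega}$ with $b\in(0,1]$ and $0\le\omega\le1-1/K_0$, and for the rescaled linear rates $1/(1+b\Delta k)$ with $0\le b\le K_0-1$.

\begin{thm}\label{thm:barrier}
Let Assumption \ref{as:rates} hold, and suppose that $V_0^*$ is not identically $q_0$. For every $K_0\ge1$ there are $c_*,\eps_*,\delta_*,\Delta_*>0$ with the following property. For $\Delta\le\Delta_*$, every regular learning rate satisfying \eqref{eq:nofreeze} and every exploration rule satisfying \eqref{eq:explore} give
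\[
n^*(\Delta,\eps_*,\delta_*)\ge c_*\Delta^{-2}.
\]
\end{thm}

The mechanism is a ratchet. If the learning rate is much larger than $\Delta$, the entries $Q_k(s,\cdot)$ become almost equal during the quiet steps between two events. A favorable event then raises their maximum. An unfavorable event lowers only the entry that was played, and that entry is soon pulled back up by the others. The resulting bias is of order one. Avoiding it requires a learning rate $O(\Delta)$, and the table then moves by only $O(\Delta^2)$ per step on average.

The next proposition is a converse. Its proof follows familiar lines, and we include it to show that the exponent $2$ cannot be raised.

\begin{prop}\label{prop:upper}
Under Assumption \ref{as:rates} and \eqref{eq:explore}, there are $c,C$ such that for every regular learning rate, all $\eps,\delta\in(0,1)$ and all $n\ge3$,
\[
\frac{C\log(n/\delta)}{\Delta n}\le\beta_n\le\frac{c\,\Delta\eps^2}{\log(n/\delta)}\quad\Longrightarrow\quad P(\|V_n-V_\Delta^*\|>\eps)\le\delta .
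\]
\end{prop}

\begin{cor}\label{cor:exponent}
Let Assumption \ref{as:rates} and \eqref{eq:explore} hold, let $V_0^*\not\equiv q_0$, and let $\beta_k=k^{-\omega}$ with $\omega\in(0,1)$. For all sufficiently small fixed $\eps$ and $\delta$,
\[
\lim_{\Delta\to0}\frac{\log n^*(\Delta,\eps,\delta)}{\log(1/\Delta)}=\max\Big\{\frac1\omega,\frac1{1-\omega}\Big\}.
\]
\end{cor}

\subsection{The sharp tradeoff between error and complexity}

The market maker ultimately wants $V_0^*$, and she may choose $\Delta$. Fix a sufficiently small $\Delta_0$. Let $n^{\rm tot}(\eps,\delta)$ be the least $n$ for which some $\Delta\le\Delta_0$ gives $P(\|V_m-V_0^*\|>\eps)\le\delta$ for all $m\ge n$.

\begin{cor}\label{cor:tradeoff}
In the setting of Theorem \ref{thm:exact}(iii), suppose that the first-order discretization error $\dot V$ is nonzero. Then, as $\eps\to0$,
\[
n^{\rm tot}(\eps,\delta)=\Theta\Big(\big(\eps^{-1}\log(1/\eps)\big)^{\frac1{1-\omega}}+\eps^{-\frac2\omega}\Big),
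\]
and this order is attained with $\Delta$ proportional to $\eps$.
\end{cor}

The exponent of $1/\eps$ is smallest at $\omega=2/3$, where the cost is $\Theta(\eps^{-3}\log^3(1/\eps))$. Values of $\omega$ near $\frac12$, which \citet{ZD24} used in their simulations, are the best ones for a fixed accuracy at very high frequency. When the frequency can be chosen, they cost about $\eps^{-4}$.

\section{Conclusion and Discussion}\label{sec:concl}

We have replaced the bound \eqref{eq:ZD} by an asymptotically exact formula, and shown that the usual learning rates cannot bring the dependence on the frequency below $\Delta^{-2}$.

Our results hold the market fixed. We have not quantified the $o(1)$ term in Theorem \ref{thm:exact}, and it may decay slowly when the state space is large or $\eps_0$ is small. We have not determined the exact formula when optimal actions are tied, or when $q_0$ lies between the extreme values of $V_0^*$. Whether \eqref{eq:nofreeze} can be removed from Theorem \ref{thm:barrier} is also open, as is the analogous theory for two competing market makers.

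\appendix

\section{General Estimates}

\subsection{Proof of Lemma \ref{lem:disc}}

Let $\mathcal T$ be the Bellman operator of $\cM_\Delta$. Maximizing \eqref{eq:onestep} over the action gives $\|\mathcal TV_0^*-V_0^*\|\le C\Delta^2$. Since $\mathcal T$ is a $\theta$-contraction, $\|V_\Delta^*-V_0^*\|\le C\Delta^2/(1-\theta)\le C\Delta$. The formula for $Q_\Delta^*-V_\Delta^*$ is \eqref{eq:onestep} at $V=V_\Delta^*$, combined with the Lipschitz continuity of $H$ in $V$.

Under Assumption \ref{as:unique} this formula gives the gap $g_0\Delta$, so $\pi^*$ is optimal in $\cM_\Delta$. If $P_\Delta$ is its transition matrix, then $\Delta^{-1}(I-\theta P_\Delta)V_\Delta^*=\sum_j\nu_jr_j-\psi$, where the right side is evaluated at $\pi^*$. The matrix on the left is analytic in $\Delta$, and at $\Delta=0$ it is the invertible matrix $\gamma I-G^*$. The expansion follows. \qed

\subsection{Visit counts and the size of the iterates}

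In the rest of this appendix we use only Assumption \ref{as:rates} and \eqref{eq:explore}, and constants do not depend on the learning rate. From now on $e_k:=Q_k-Q_\Delta^*$ and $v_k:=V_k-V_\Delta^*$. Note that $\min_ae_k(s,a)\le v_k(s)\le\max_ae_k(s,a)$.

\begin{lem}\label{lem:visits}
For any $m\ge0$ and $\ell\ge1$, conditionally on $\cF_m$, every pair $(s,a)$ is visited at least $c\ell$ times during $[m,m+\ell)$, except with probability at most $Ce^{-c\Delta\ell}$.
\end{lem}

\begin{proof}
Whatever the past, the state stays put with probability at least $1-C\Delta$, and moves to any prescribed neighbor in the grid $\cS$ with probability at least $c\Delta$. Let $\ell_0=\lceil1/\Delta\rceil$, and fix a path of $i\le|\cS_X|+|\cS_Y|$ moves from $S_k$ to $s$. Different choices of the times of these moves give disjoint events, so
\[
P(S_{k+\ell_0}=s\mid\cF_k)\ge\binom{\ell_0}{i}(c\Delta)^i(1-C\Delta)^{\ell_0}\ge c .
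\]
Starting from $s$, the expected number of visits to $(s,a)$ in the next $\ell_0$ steps is at least $c\ell_0(1-C\Delta)^{\ell_0}\ge c\ell_0$, by \eqref{eq:explore}. Thus the number of visits in a block of $2\ell_0$ steps lies in $[0,2\ell_0]$ and has conditional mean at least $c\ell_0$. The Azuma--Hoeffding inequality over $\lfloor\ell/(2\ell_0)\rfloor$ blocks proves the claim. For $\ell<2\ell_0$ the claim is vacuous once $C$ is large.
\end{proof}

\begin{lem}\label{lem:size}
For any learning rate with values in $(0,1]$,
\[
\|Q_k\|\le C/\Delta,\qquad \|V_{k+1}\|\le\|V_k\|+h_k|R_k|,\qquad E\|Q_n-q_0\|\le C\Delta\sum_{i\le n}\beta_i .
\]
\end{lem}

\begin{proof}
The first bound follows by induction from $|R_k|\le C$. For the second, the updated entry is at most $\|V_k\|+h_k|R_k|$. If that entry was maximal at its state, its new value is at least $-\|V_k\|-h_k|R_k|$. Otherwise the maximum does not decrease.

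For the third bound, the update gives
\[
\|Q_{k+1}-q_0\|\le\|Q_k-q_0\|+h_k\big(|R_k|+(1-\theta)|q_0|\big).
\]
Take expectations using \eqref{eq:basic}, and note that $\sum_{k<n}h_k\le C\sum_{i\le n}\beta_i$.
\end{proof}

\subsection{The error on one window}

We separate the noise from the recursion as in \citet{Tsi94}, \citet{EM03} and \citet{Wai19}. Let
\[
\xi_k:=R_k+\theta V_k(S_{k+1})-E[R_k+\theta V_k(S_{k+1})\mid\cF_k,a_k].
\]
Given a starting time $m$, put $W_m=0$ and $W_{k+1}(S_k,a_k)=(1-h_k)W_k(S_k,a_k)+h_k\xi_k$, leaving the other entries unchanged. We bound $W$ along the visits to each pair, as in \citet{Peng26} among others. We use the inequality of \citet{Fre75} in this form: if a martingale $M$ starts at zero and has increments bounded by $b$ and predictable quadratic variation at most $v$, then $P(|M_n|>\sqrt{2vL}+bL)\le2e^{-L}$.

\begin{lem}\label{lem:window}
Let the learning rate be regular, $L\ge1$ and $m\beta_m\ge1$. Suppose that $\eta:=(\beta_mL/\Delta)^{1/2}$ is below a sufficiently small constant. Put $\ell=\lceil1/\beta_m\rceil$ and $\Lambda=1+\|e_m\|$. With probability at least $1-Cme^{-L}$, the following hold for all $m\le k\le2m$.
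\begin{enumerate}
\item[(i)] Each pair is visited at least $cm$ times before $m$, and at least $c\ell$ times in any $\ell$ consecutive steps of $[m,2m]$. Moreover $c\beta_m\le h_k\le C\beta_m$.
\item[(ii)] $\|W_k\|\le C\Lambda\Delta\eta$.
\item[(iii)] $\|e_k\|\le\exp(-c\Delta\lfloor\beta_m(k-m)/2\rfloor)\,\|e_m\|+C\Lambda\eta$.
\item[(iv)] If $e_m\ge\underline e$ entrywise for a number $\underline e\ge0$, then $e_k\ge\underline e\exp(-C\Delta\beta_m(k-m))-C\Lambda\eta$. The same holds with $-e$ in place of $e$.
\end{enumerate}
\end{lem}

\begin{proof}
Both $\Delta m$ and $\Delta\ell$ are at least $L/\eta^2$. The counts in (i) therefore follow from Lemma \ref{lem:visits} and a union bound. The bounds on $h_k$ follow from regularity.

Condition on $\cF_m$, on the event that each pair has $cm$ earlier visits. Replace $\xi_k$ for the moment by $\xi_k1\{\|e_k\|\le2\Lambda\}$. By \eqref{eq:basic}, these variables are bounded by $C\Lambda$ and have conditional variance at most $C\Lambda^2\Delta$. Along the successive visits to a fixed pair they are martingale differences. After $i$ visits, the entry of $W$ is a weighted sum of the first $i$ of them. The weights are $\cF_m$-measurable, lie in $[0,C\beta_m]$, and sum to at most one. Freedman's inequality and a union bound over the pairs and $i\le m$ give
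\[
\|W_k\|\le C\Lambda\big(\sqrt{\beta_m\Delta L}+\beta_mL\big)\le C\Lambda\Delta\eta=:\bar w .
\]
If the truncation is inactive before time $k$, the next paragraph proves (iii) at time $k$. For small $\eta$ this gives $\|e_k\|\le2\Lambda$. By induction the truncation is never active, which proves (ii).

Put $y_k=e_k-W_k$ and $r=\bar w/(1-\theta)\le C\Lambda\eta$, so that $\theta(r+\bar w)\le r$. At the visited pair,
\begin{equation}\label{eq:yrec}
y_{k+1}(s,a)=(1-h_k)y_k(s,a)+h_k\theta\,E[v_k(S_{k+1})\mid\cF_k,a_k].
\end{equation}
With $z_k=(\|y_k\|-r)^+$ this implies
\[
|y_{k+1}(s,a)|-r\le(1-h_k)\big(|y_k(s,a)|-r\big)+h_k\theta z_k .
\]
Hence $z_k$ is nonincreasing. In $\ell$ consecutive steps, the step sizes used at each pair sum to at least $c$. Therefore
\[
z_{k+\ell}\le\theta z_k+e^{-c}(1-\theta)z_k\le(1-c\Delta)z_k .
\]
Since $\ell\le2/\beta_m$ and $\|e_k\|\le z_k+r+\bar w$, we obtain (iii).

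For (iv), let $\underline e_k=\underline e\prod_{m\le i<k}(1-h_i(1-\theta))$. If $y_k\ge\underline e_k-r$, then $\theta v_k\ge\theta(\underline e_k-r-\bar w)\ge\theta\underline e_k-r$. So \eqref{eq:yrec} gives $y_{k+1}\ge\underline e_{k+1}-r$, and (iv) follows by induction. The argument for $-e$ is the same.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

Let $L=3\log(n/\delta)$. For $m\in[n/2,n]$ we have $\beta_n\le\beta_m\le2\beta_n$, so $\eta$ in Lemma \ref{lem:window} is at most a small multiple of $\eps$. Take $\ell'=\lceil C'/(\Delta\beta_n)\rceil$ and $i_0=\lceil C'L\rceil$ with $C'$ large. The lower bound on $\beta_n$ ensures $i_0\ell'\le n/2$. Part (iii) of the lemma, applied at $m=n-i\ell'$ for $1\le i\le i_0$, gives
\[
\|e_{m+\ell'}\|\le\tfrac12\|e_m\|+\tfrac\eps4 .
\]
With Lemma \ref{lem:size}, we get $\|e_n\|\le2^{-i_0}C/\Delta+\eps/2$. The hypothesis forces $n\ge(\Delta\eps)^{-2}$, so this is at most $\eps$. The failure probability is at most $Cn^2e^{-L}\le\delta$. \qed

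\section{Proof of Theorem \ref{thm:exact}}

\subsection{A general result for linear recursions}

The following deterministic lemma is a version of the usual ODE approximation.

\begin{lem}\label{lem:linear}
Consider a sequence of recursions $x_k=M_k-\sum_{i=m}^{k-1}B_ix_i$, $m\le k\le n$, with time grids $0=t_m<\dots<t_n\le T$ whose mesh tends to zero. Suppose that, for a fixed continuous function $M$ on $[0,T]$,
\[
\sum_i\|B_i\|\le C,\qquad\max_k\Big\|\sum_{i=m}^{k-1}B_i-t_kA\Big\|\to0,\qquad\max_k\|M_k-M(t_k)\|\to0 .
\]
Then $\max_k\|x_k-x(t_k)\|\to0$, where $x(t)=M(t)-\int_0^tAx(t')\,dt'$.
\end{lem}

\begin{proof}
We have $\sum_{i<k}B_i\varphi(t_i)-\int_0^{t_k}A\varphi\to0$ uniformly in $k$ for every step function $\varphi$. Since $\sum_i\|B_i\|\le C$, uniform approximation extends this to $\varphi=x$. Hence
\[
\|x_k-x(t_k)\|\le o(1)+\sum_{i<k}\|B_i\|\,\|x_i-x(t_i)\|,
\]
and Gronwall's inequality applies.
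\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

The natural clock of the algorithm is
\[
\tau_k:=\frac{\Delta k^{1-\omega}}{1-\omega}.
\]
There are six steps. The first two show that the greedy policy settles after a bounded time on this clock. The others analyze the linear recursion that governs the error afterwards.

\step{1}{A rough bound on the error}
Let $m_0=\lceil\Delta^{-2}\rceil$. For each $m\ge m_0$ apply Lemma \ref{lem:window} with $L=3\log m$. Since $1/\Delta\le m^{1/2}$, its parameter satisfies $\eta_m^2\le3m^{1/2-\omega}\log m$. As $\omega>\frac12$, both $\sup_{m\ge m_0}\eta_m$ and $\sum_{i\ge0}\eta_{2^im_0}$ tend to zero with $\Delta$. The failure probabilities sum to $O(1/m_0)$. Also, Lemma \ref{lem:size} gives $E\|Q_{m_0}-q_0\|\le C\Delta^{2\omega-1}$. So there is an event $\cE$, with $P(\cE)\to1$, on which Lemma \ref{lem:window} holds for all $m\ge m_0$ and
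\[
e_{m_0}(s,a)=q_0-V_0^*(s)+o(1).
\]
On $\cE$, part (iii) gives $1+\|e_k\|\le(1+C\eta_m)(1+\|e_m\|)$ for $m\le k\le2m$. Multiplying along $m=2^im_0$ shows that $\sup_{k\ge m_0}\|e_k\|\le C$. Using (iii) again with $m=\lceil k/2\rceil$, we obtain
\begin{equation}\label{eq:rough}
\|e_k\|\le Ce^{-c\tau_k}+o(1)\qquad\text{uniformly in }k\ge2m_0 .
\end{equation}
If $q_0>\max V_0^*$, iterating (iv) along the same dyadic windows shows that, for each fixed $K$ and small $\Delta$,
\begin{equation}\label{eq:sign}
e_k\ge ce^{-CK}-o(1)\qquad\text{entrywise, whenever }k\ge m_0\text{ and }\tau_k\le K+1 .
\end{equation}
If $q_0<\min V_0^*$, the same holds for $-e_k$.

\step{2}{Identification of the policy}
The action gaps are of order $\Delta$, so \eqref{eq:rough} does not identify the policy directly. We compare the entries at one state with each other instead.

Fix a small $\iota>0$, and then a large $K\ge1$. Let $\tau_n\ge K$ and $m=\lceil n/2\rceil$, and work on $\cE$ with the process $W$ started at $m$. Fix $s$ and write
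\[
a^*=\pi^*(s),\qquad q_k(a)=Q_k(s,a)-W_k(s,a),\qquad \operatorname{gap}(a)=V_\Delta^*(s)-Q_\Delta^*(s,a).
\]
At a visit to $(s,a)$, the conditional mean of $R_k+\theta V_k(S_{k+1})$ is
\[
Q_\Delta^*(s,a)+v_k(s)+O(\Delta\|v_k\|)=V_k(s)-\operatorname{gap}(a)+O(\Delta\|v_k\|).
\]
Lemma \ref{lem:window}(ii) gives $\|W_k\|=o(\Delta)$. By \eqref{eq:rough}, for $K$ large and $\Delta$ small, such a visit therefore has the form
\begin{equation}\label{eq:local}
q_{k+1}(a)=(1-h_k)q_k(a)+h_k\Big(\max_{a'}q_k(a')-\operatorname{gap}(a)+\epsilon_k\Big),\qquad|\epsilon_k|\le\iota\Delta .
\end{equation}

Let $g_k=\max_aq_k(a)-q_k(a^*)\ge0$. If $\iota\le g_0$, a visit to $(s,a)$ with $a\ne a^*$ cannot increase $g_k$. A visit to $(s,a^*)$ gives $g_{k+1}\le(1-h_k)g_k+h_k\iota\Delta$. We have $g_m\le C$, and the step sizes used at $(s,a^*)$ during $[m,3m/2)$ sum to at least $cm^{1-\omega}\ge c/\Delta$. Hence
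\[
g_k\le\iota\Delta+Ce^{-c/\Delta}\le2\iota\Delta\qquad\text{for }3m/2\le k\le n .
\]
This range contains $[n-\ell,n]$, where $\ell=\lceil m^\omega\rceil$.

Now fix $a\ne a^*$ and put $D_k=q_k(a)-q_k(a^*)+(g_0-3\iota)\Delta$. Then $D_{n-\ell}\le g_0\Delta$. By \eqref{eq:local}, during $[n-\ell,n)$ a visit to $(s,a)$ gives $D_{k+1}\le(1-h_k)D_k$, and a visit to $(s,a^*)$ gives $D_{k+1}\le D_k+h_k\iota\Delta$. Other steps leave $D_k$ unchanged. By Lemma \ref{lem:window}(i), the step sizes used at each pair in this block have a sum in $[c_1,C_1]$, with constants independent of $\iota$ and $K$. So $D_n\le e^{-c_1}g_0\Delta+C_1\iota\Delta$, that is,
\[
Q_n(s,a)-Q_n(s,a^*)\le-(1-e^{-c_1})g_0\Delta+(C_1+3)\iota\Delta+o(\Delta).
\]
This is negative if $\iota$ is small enough. Let $n_1$ be the first index with $\tau_{n_1}\ge K$. On $\cE$ the greedy policy is $\pi^*$ at all times $n\ge n_1$, which proves part (i).

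\step{3}{Reduction to a linear recursion, and averaging}
Consider an auxiliary trajectory that agrees with the true one up to $S_{n_1}$ and then follows the fixed policy $\pi^b$. Cap its step sizes at $Ck^{-\omega}$ for $k\ge n_1$, with $C$ large. By Step 2 and Lemma \ref{lem:window}(i), the two trajectories can be coupled so that they and their step sizes coincide on $\cE$. In Steps 3--5, all variables refer to the auxiliary trajectory.

Let $\one_s$ be the unit vector of state $s$ and $I_k=1\{a_k=\pi^*(S_k)\}$. Define
\[
B_k=I_kh_k\one_{S_k}(\one_{S_k}-\theta\one_{S_{k+1}})^\top,\qquad
f_k=I_kh_k\big(R_k+\theta V_\Delta^*(S_{k+1})-V_\Delta^*(S_k)\big)\one_{S_k}.
\]
The $f_k$ are martingale differences, because $\pi^*$ is optimal in $\cM_\Delta$. They satisfy $\|f_k\|\le Ck^{-\omega}$ and
\begin{equation}\label{eq:fvar}
E[f_kf_k^\top\mid\cF_k,a_k]=I_kh_k^2\big(\Delta\sigma^2(S_k)+O(\Delta^2)\big)\one_{S_k}\one_{S_k}^\top .
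\end{equation}
On $\cE$ the true error obeys $v_{k+1}=(I-B_k)v_k+f_k$ for $k\ge n_1$. With $\Phi(n,m):=(I-B_{n-1})\cdots(I-B_m)$, it follows that $v_n=v_n^{\rm init}+v_n^{\rm noise}$ on $\cE$, where
\[
v_n^{\rm init}:=\Phi(n,n_1)v_{n_1},\qquad v_n^{\rm noise}:=\sum_{k=n_1}^{n-1}\Phi(n,k+1)f_k .
\]

For $n_1\le m<k$, let $N_s$ count the visits to $(s,\pi^*(s))$ during $[m,k)$, and let $N_{ss'}$ count those followed by a state $s'\ne s$. Write $u=\Delta(k-m)$. We claim that on an event $\cE'$ with $P(\cE')\to1$, for all such $m$ and $k$,
\begin{equation}\label{eq:counts}
|\Delta N_s-d(s)u|+|N_{ss'}-d(s)G^*(s,s')u|+\Big(\sum_{i=m}^{k-1}J_i-Cu\Big)^+\le C\big(\Delta u+\sqrt{u\log k}+\log k\big).
\end{equation}
To see this, solve the Poisson equation $G^b\varphi=\mu(s)\one-\one_s$. Then
\[
E[\varphi(S_{i+1})-\varphi(S_i)\mid\cF_i]=\Delta\big(\mu(s)-1\{S_i=s\}\big)+O(\Delta^2).
\]
Each of the four variables
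\[
\varphi(S_{i+1})-\varphi(S_i),\qquad \Delta I_i1\{S_i=s\},\qquad I_i1\{S_i=s,S_{i+1}=s'\},\qquad J_i
\]
is bounded and has conditional variance $O(\Delta)$. By Freedman's inequality with $L=4\log k$, its sum over $[m,k)$ differs from the sum of its conditional means by at most $C(\sqrt{u\log k}+\log k)$. A union bound over $m$ and $k$ costs $O(n_1^{-2})$. The first sum telescopes, which controls the time spent in $s$. The other three then give \eqref{eq:counts}.

Fix $T$, and consider windows with $\tau_k-\tau_m\le T$. Since $\tau_m\ge1$, we have $k\le C_Tm$ and $u\le C_Tm^\omega$. So the right side of \eqref{eq:counts} is $o(m^\omega)$. As $\|B_i\|\le Ch_i(\Delta+J_i)$, on $\cE'$ we get
\begin{equation}\label{eq:var}
\sum_{i=m}^{k-1}\|B_i\|\le C_T .
\end{equation}
Suppose in addition that $\tau_m\to\infty$. Then $n_1/m\to0$, $k/m\to1$ and $um^{-\omega}=\tau_k-\tau_m+o(1)$. Apply \eqref{eq:counts} to $[n_1,m)$ and use $\Delta m\ge\sqrt m$. It shows that, throughout the window, the visit count of $(s,\pi^*(s))$ is $(d(s)+o(1))m$. Its step size is thus $(1+o(1))(d(s)m)^{-\omega}$. Now write $\one_s-\theta\one_{s'}=(1-\theta)\one_s+\theta(\one_s-\one_{s'})$, and use \eqref{eq:fvar} and \eqref{eq:counts}. Uniformly on $\cE'$, we find
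\begin{equation}\label{eq:avg}
\sum_{i=m}^{k-1}B_i=(\tau_k-\tau_m)A+o(1),\qquad m^{\omega}\sum_{i=m}^{k-1}E[f_if_i^\top\mid\cF_i,a_i]=(\tau_k-\tau_m)\Gamma+o(1).
\end{equation}

\step{4}{The decay of the initial error}
By Lemma \ref{lem:linear} with constant $M$,
\[
\Phi(k,m)=e^{-(\tau_k-\tau_m)A}+o(1)
\]
uniformly on $\cE'$, for $\tau_k-\tau_m\le2$, as $\Delta\to0$ and $\tau_m\to\infty$. Let $w>0$ satisfy $Aw=\rho w$, and fix $\iota\in(0,\rho)$. There is $K'$ such that, for small $\Delta$, whenever $\tau_m\ge K'$ and $t=\tau_k-\tau_m\in[1,2]$,
\[
e^{-(\rho+\iota)t}w\le\Phi(k,m)w\le e^{-(\rho-\iota)t}w .
\]
The matrices $I-B_i$ are nonnegative, with row sums in $[1-h_i(1-\theta),1]$. So on any window we also have $e^{-C(\tau_k-\tau_m)}\one\le\Phi(k,m)\one\le\one$. We use this second estimate before the clock reaches $K'$ and on a final incomplete window. By nonnegativity the estimates can be multiplied. This gives, on $\cE'$,
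\begin{equation}\label{eq:Phi}
C_\iota^{-1}e^{-(\rho+\iota)(\tau_n-\tau_m)}\one\le\Phi(n,m)\one\le C_\iota e^{-(\rho-\iota)(\tau_n-\tau_m)}\one\qquad\text{for all }n\ge m\ge n_1 .
\end{equation}
On $\cE$ we have $\|v_{n_1}\|\le C$. Under the hypothesis of part (iii), \eqref{eq:sign} shows moreover that the entries of $v_{n_1}$ have a common sign and are bounded away from zero. Therefore, on $\cE\cap\cE'$,
\begin{equation}\label{eq:init}
\|v_n^{\rm init}\|\le C_\iota e^{-(\rho-\iota)\tau_n},\qquad\text{and in case (iii)}\qquad\|v_n^{\rm init}\|\ge C_\iota^{-1}e^{-(\rho+\iota)\tau_n}.
\end{equation}

\step{5}{The Gaussian limit of the noise}
We show that, along any sequence with $\Delta\to0$ and $\tau_n\to\infty$,
\begin{equation}\label{eq:clt}
n^{\omega/2}v_n^{\rm noise}\Rightarrow N(0,\Sigma).
\end{equation}
For $i\ge0$, let $l_i$ be the first index $l\ge n_1$ with $\tau_l\ge\tau_n-i$. The contribution of the window $[l_{i+1},l_i)$ to $v_n^{\rm noise}$ is $\Phi(n,l_i)x_{l_i}$, where $x_{l_{i+1}}=0$ and $x_{k+1}=(I-B_k)x_k+f_k$.

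On $\cE'$, Gronwall's inequality and \eqref{eq:var} bound $\|x_{l_i}\|$ by a constant times the largest norm of a partial sum of the $f_k$ in the window. By Doob's inequality and \eqref{eq:fvar}, this maximum has mean at most $Cl_{i+1}^{-\omega/2}$. Furthermore $(n/l_{i+1})^{1-\omega}=\tau_n/\tau_{l_{i+1}}\le i+2$, and $\tau_n-\tau_{l_i}\ge i-1$ if the window is nonempty. With \eqref{eq:Phi}, we obtain
\begin{equation}\label{eq:tail}
n^{\omega/2}E\big[\|\Phi(n,l_i)x_{l_i}\|;\ \cE'\big]\le Ce^{-\rho i/2}(i+2)^{\frac{\omega}{2(1-\omega)}} .
\end{equation}

Next fix an integer $T$, put $m=l_T$, and consider the martingale $m^{\omega/2}\sum_{i=m}^{k-1}f_i$ in the time $t=\tau_k-\tau_m$. Its jumps tend to zero uniformly. By \eqref{eq:avg}, its predictable quadratic variation tends to $t\Gamma$ in probability. These two properties imply weak convergence to a Brownian motion $M$ with covariance $\Gamma$ \citep[Chapter 7, Theorem 1.4]{EK86}. By the Skorokhod representation and Lemma \ref{lem:linear}, the contribution of $[l_T,n)$ to $n^{\omega/2}v_n^{\rm noise}$ converges in law to
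\[
\int_0^Te^{-(T-t)A}\,dM(t)\sim N\Big(0,\int_0^Te^{-tA}\Gamma e^{-tA^\top}dt\Big).
\]
The bounds \eqref{eq:tail} are summable in $i$, so letting $T\to\infty$ proves \eqref{eq:clt}.

We also verify that $\Sigma\ne0$. If $\sigma\equiv0$, the equation $H(s,\pi^*(s),V_0^*)=0$ gives $V_0^*(x,y)=-\psi(y)/\gamma$. A price move at $y\ne0$ then has gain $\pm y\delta_P/2\ne0$, a contradiction. Thus $\Gamma\ne0$ and $\Sigma\ne0$. In polar coordinates, $\|Z\|$ is a chi-distributed variable times an independent, almost surely positive factor. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$.

\step{6}{The sample complexity}
Let $(\Delta,\eps)\to(0,0)$ along any sequence, and fix a small $\iota'>0$. Note that $\tau_n=(n/n_{\rm init})^{1-\omega}\rho^{-1}\log(1/\eps)$ and $\eps n^{\omega/2}=(n/n_{\rm noise})^{\omega/2}z_\delta$.

Take any integers $n\ge(1+\iota')\max\{n_{\rm init},n_{\rm noise}\}$. By \eqref{eq:init} with $\iota$ small, $v_n^{\rm init}/\eps\to0$ in probability. Then \eqref{eq:clt} gives
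\[
\limsup P(\|v_n\|>\eps)\le P\big(\|Z\|\ge(1+\iota')^{\omega/2}z_\delta\big)<\delta .
\]
Since the integers $n$ were arbitrary, part (ii) follows.

For part (iii), pass to a subsequence along which $n_{\rm noise}/n_{\rm init}$ converges in $[0,\infty]$. If the limit exceeds one, take $n=\lfloor(1-\iota')n_{\rm noise}\rfloor$, with $\iota'$ so small that eventually $n\ge(1+\iota')n_{\rm init}$. As above,
\[
P(\|v_n\|>\eps)\to P\big(\|Z\|>(1-\iota')^{\omega/2}z_\delta\big)>\delta .
\]
If the limit is at most one, take $n=\lfloor(1-\iota')n_{\rm init}\rfloor$. Then $\|v_n^{\rm init}\|/\eps\to\infty$ in probability by \eqref{eq:init}, while $v_n^{\rm noise}/\eps$ is tight by \eqref{eq:clt}. So $P(\|v_n\|>\eps)\to1$. In both cases $n^*>n$ eventually, and letting $\iota'\to0$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:tradeoff}}

For the upper bound, take $\Delta=c\eps$ so that $\|V_\Delta^*-V_0^*\|\le\eps/2$, and apply Theorem \ref{thm:exact}(ii) with accuracy $\eps/2$.

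Conversely, suppose that $\Delta$ and $n$ meet the requirement in the definition of $n^{\rm tot}$. Proposition \ref{prop:upper} shows that $V_m\to V_\Delta^*$ in probability as $m\to\infty$. Hence $\|V_\Delta^*-V_0^*\|\le\eps$. Since $\dot V\ne0$ and $\Delta_0$ is small, this forces $\Delta\le C\eps$. It also gives $n\ge n^*(\Delta,2\eps,\delta)$, and Theorem \ref{thm:exact}(iii) yields the lower bound. \qed

\section{Proof of Theorem \ref{thm:barrier}}

\subsection{Every market contains a ratchet}

\begin{lem}\label{lem:state}
There exist a state $s$, a maximizer $a$ of $H(s,\cdot,V_0^*)$, another action $a'\in\cA(s)$ and an event $j$ such that $\zeta_j(s,a)<0$ or $\zeta_j(s,a')>0$.
\end{lem}

\begin{proof}
Suppose not. At every state with at least two actions, all gains are then nonnegative under a maximizer and nonpositive under every other action.

Put $U(x,y)=V_0^*(x,y)+xy$. The gain of a price move from $x$ to $x'$ is $U(x',y)-U(x,y)$. It does not depend on the action, so it vanishes at every state with at least two actions. Of two adjacent prices, one has the form $(i+\frac12)\delta_P$. For $|y|<N_Y$ this price admits $(i+1)(N_P-i)\ge2$ actions. Hence $U(\cdot,N_Y-1)$ is a constant $u_0$.

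At $y=N_Y$ an action is a single ask $p$, and its fill has gain $p-c_f+u_0-U(x,N_Y)$. This is strictly increasing in $p$. Let $\bar\zeta(x)$ be its value at the top price $\bar p=N_P\delta_P$. The lowest mid-price $x_1=\delta_P/2$ admits $N_P\ge2$ asks. By the sign conditions, the maximizer at $(x_1,N_Y)$ is $\bar p$, and $\bar\zeta(x_1)\ge0$. Also $U(x_1,N_Y)=U(x_1+\delta_P/2,N_Y)$, so $U(\cdot,N_Y)$ has a minimizer $x^\circ>x_1$.

At $(x^\circ,N_Y)$ the gains of the price moves are nonnegative, and $\bar\zeta(x^\circ)\ge\bar\zeta(x_1)$. Since $\lambda$ is decreasing, the optimality equation gives
\[
\gamma V_0^*(x^\circ,N_Y)+\psi(N_Y)\ge\lambda(\bar p-x^\circ)\bar\zeta(x^\circ)\ge\lambda(\bar p-x_1)\bar\zeta(x_1)=\gamma V_0^*(x_1,N_Y)+\psi(N_Y).
\]
But $U(x^\circ,N_Y)\le U(x_1,N_Y)$ and $x^\circ>x_1$ imply $V_0^*(x^\circ,N_Y)<V_0^*(x_1,N_Y)$, a contradiction.
\end{proof}

\subsection{Large learning rates fail}

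\begin{lem}\label{lem:ratchet}
There is $K_1\ge1$ such that, for every $t_0\in(0,1]$, there are $\eps,\delta,\Delta_1>0$ with the following property. If $\Delta\le\Delta_1$, \eqref{eq:explore} holds, the learning rate is regular, and
\[
\Delta n\ge K_1,\qquad\beta_n\ge K_1\Delta,\qquad\Delta n\beta_n\ge t_0,
\]
then $P(\|v_k\|>\eps)>\delta$ for some $k\in[n,2n]$.
\end{lem}

\begin{proof}
Suppose that $P(\|v_k\|>\eps)\le\delta$ for all $k\in[n,2n]$, where $\eps,\delta\le\frac14$. Write $\beta=\beta_n$. Let $\cE_0\in\cF_n$ be the event that $\|v_n\|\le\eps$ and that every pair has been visited at least $cn$ times before $n$. By Lemma \ref{lem:visits}, $P(\cE_0)\ge\frac12$ if $K_1$ is large. We work on $\cE_0$, where regularity gives $\beta/2\le h_k\le C\beta$ for $n\le k<2n$.

Take $s,a,a',j$ from Lemma \ref{lem:state}, and let $\zeta>0$ be the absolute value of the gain found there. Define the two deficits
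\[
g_k=V_k(s)-Q_k(s,a)\ge0,\qquad g_k'=V_k(s)-Q_k(s,a')\ge0 .
\]
For a process $X$, write $\mathcal DX_k=E[X_{k+1}-X_k\mid\cF_k]$. We construct a function of the table at $s$ that drifts upward whenever $V_k$ is accurate.

\step{1}{Three drift inequalities}
Let $S_k=s$ and $\chi_k=R_k+\theta V_k(S_{k+1})-V_k(s)$. The played entry changes by $h_k(V_k(s)-Q_k(s,a_k)+\chi_k)$. If $\chi_k$ were zero, the maximum would not change. Hence $|V_{k+1}(s)-V_k(s)|\le h_k|\chi_k|$, and
\begin{equation}\label{eq:deficit}
\big|g_{k+1}-(1-h_k1\{a_k=a\})g_k\big|\le2h_k|\chi_k|,
\end{equation}
with the same bound for $g'$ and $a'$. By \eqref{eq:basic}, $E[|\chi_k|\mid\cF_k,a_k]\le C\Delta(1+\|v_k\|)$. Since $H(s,a,V_0^*)=0$, \eqref{eq:onestep} and Lemma \ref{lem:disc} give $|E[\chi_k\mid\cF_k,a_k=a]|\le C\Delta(\|v_k\|+\Delta)$. Together with \eqref{eq:explore}, these facts yield
\begin{align}
\mathcal DQ_k(s,a)&\ge c_1\beta g_k-C_1\beta\Delta(\|v_k\|+\Delta),\label{eq:d1}\\
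-\mathcal Dg_k'&\ge c_1\beta g_k'-C_1\beta\Delta(1+\|v_k\|).\label{eq:d2}
\end{align}
After adjusting $c_1$ and $C_1$, we also have
\begin{equation}\label{eq:d3}
\mathcal D(g_k-\Delta)^+\ge c_1\beta\Delta-C_1\big(\beta g_k+\Delta g_k'+\beta\Delta\|v_k\|\big).
\end{equation}

To prove \eqref{eq:d3}, suppose first that $g_k>\Delta$. By \eqref{eq:deficit}, the left side is at least $-C\beta g_k-C\beta\Delta\|v_k\|$. This suffices because $\beta\Delta<\beta g_k$.

Now let $g_k\le\Delta$, so that $(g_k-\Delta)^+$ cannot decrease. Fix a small constant $c_2\le\zeta/8$. If $g_k'>c_2\beta$ or $\|v_k\|>c_2$, the right side of \eqref{eq:d3} is nonpositive once $C_1\ge c_1/c_2$. In the remaining case, consider the outcome in which event $j$ alone occurs under the action that has the gain specified in Lemma \ref{lem:state}. It has conditional probability at least $c\Delta$. On this outcome, either $a$ is played and $\chi_k\le-\zeta/2$, or $a'$ is played and $\chi_k\ge\zeta/2$. Either way,
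\[
g_{k+1}\ge Q_{k+1}(s,a')-Q_{k+1}(s,a)\ge h_k|\chi_k|-g_k'\ge\beta\zeta/8 .
\]
If $K_1\ge16/\zeta$, then $g_{k+1}-\Delta\ge\beta\zeta/16$. This proves \eqref{eq:d3}, with constants that do not depend on $K_1$.

\step{2}{A potential with positive drift}
We may assume $c_1\le C_1$. Put $b=c_1/(2C_1)$ and
\[
\Psi_k:=Q_k(s,a)+b\,(g_k-\Delta)^+-b^2g_k',\qquad\text{so that}\qquad V_k(s)-g_k-g_k'\le\Psi_k\le V_k(s).
\]
Add \eqref{eq:d1}, $b$ times \eqref{eq:d3} and $b^2$ times \eqref{eq:d2}, and use $\Delta g_k'\le\beta g_k'/K_1$. The coefficients of $\beta g_k$, $\beta g_k'$ and $\beta\Delta$ in the sum are at least
\[
c_1/2,\qquad b^2c_1-bC_1/K_1,\qquad bc_1/2-C_1\Delta .
\]
All three exceed a positive constant when $K_1$ is large and $\Delta$ is small. We now fix $K_1$. Since $\Psi_k$ changes only at visits to $s$,
\begin{equation}\label{eq:drift}
\mathcal D\Psi_k\ge c\beta(\Delta+g_k+g_k')1\{S_k=s\}-C\beta\Delta\|v_k\| .
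\end{equation}

\step{3}{The contradiction}
The deficits at time $n$ may be as large as $C/\Delta$. A concave transform removes their effect. Put $x_k=V_\Delta^*(s)+\eps-\Psi_k$ and
\[
F(x)=\min\{x,2\eps\}+\Delta\log\Big(1+\frac{(x-2\eps)^+}{\Delta}\Big),\qquad F'(x)=\frac{\Delta}{\Delta+(x-2\eps)^+}\in(0,1].
\]
If $\|v_k\|\le\eps$, then $(x_k-2\eps)^+\le g_k+g_k'$. By the concavity of $F$ and \eqref{eq:drift},
\begin{equation}\label{eq:F}
\mathcal DF(x_k)\le-F'(x_k)\,\mathcal D\Psi_k\le-c\beta\Delta\,1\{S_k=s,\ \|v_k\|\le\eps\}+C\beta\Delta\|v_k\| .
\end{equation}

Let $\ell=\min\{n,\lceil K_1/(\beta\Delta)\rceil\}$. Then $\Delta\ell\ge K_1$ and $t:=\beta\Delta\ell\in[t_0,K_1+1]$. For $n\le k\le n+\ell$, Lemma \ref{lem:size} gives
\[
\|v_k\|\le C+C\beta\sum_{i=n}^{n+\ell-1}(\Delta+J_i)\qquad\text{on }\cE_0 .
\]
By \eqref{eq:basic}, $E[\|v_k\|^2;\cE_0]\le C(1+t^2+\beta t)\le C$. The Cauchy--Schwarz inequality then gives $E[\|v_k\|;\cE_0]\le\eps+C\sqrt\delta$. Also, Lemma \ref{lem:visits} gives $\sum_{k=n}^{n+\ell-1}P(S_k=s,\ \cE_0)\ge c\ell$. Summing \eqref{eq:F}, we obtain
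\[
E[F(x_{n+\ell})-F(x_n);\ \cE_0]\le-ct_0+C(\eps+\sqrt\delta).
\]

On the other hand, $x_{n+\ell}\ge-\|v_{n+\ell}\|$, so $F(x_{n+\ell})\ge-\|v_{n+\ell}\|$. By Lemma \ref{lem:size}, $F(x_n)\le2\eps+\Delta\log(1+C/\Delta^2)$. Therefore
\[
ct_0\le C(\eps+\sqrt\delta)+\Delta\log(1+C/\Delta^2).
\]
This is false when $\eps$, $\delta$ and $\Delta$ are small enough in terms of $t_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:barrier} and Corollary \ref{cor:exponent}}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Let $\eps_1=\|V_0^*-q_0\|/4>0$. By Lemmas \ref{lem:disc} and \ref{lem:size} and Markov's inequality, there is $t_1\in(0,1]$ such that
\begin{equation}\label{eq:slow}
\Delta\sum_{i\le n}\beta_i\le t_1\quad\Longrightarrow\quad P(\|v_n\|>\eps_1)\ge\tfrac12 .
\end{equation}
Put $t_0=t_1/K_0$, $c_*=t_0/K_1$ and $n=\lfloor c_*\Delta^{-2}\rfloor$. Choose $\eps_*\le\eps_1$ and $\delta_*\le\frac14$ no larger than the values that Lemma \ref{lem:ratchet} provides for this $t_0$.

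If $\Delta\sum_{i\le n}\beta_i\le t_1$, then $n^*>n$ by \eqref{eq:slow}. Otherwise \eqref{eq:nofreeze} gives $\Delta n\beta_n\ge t_0$, and hence $\beta_n\ge t_0\Delta/c_*=K_1\Delta$. For small $\Delta$ we also have $\Delta n\ge K_1$, so Lemma \ref{lem:ratchet} gives $n^*>n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
Let $p>\max\{1/\omega,1/(1-\omega)\}$. For small $\Delta$, every $n\ge\Delta^{-p}$ satisfies the hypothesis of Proposition \ref{prop:upper}. This gives the upper bound.

For the lower bound, \eqref{eq:slow} shows that $n^*\ge c\Delta^{-1/(1-\omega)}$. If $\omega\le\frac12$, take also $n=\lfloor(K_1\Delta)^{-1/\omega}\rfloor$. Then $\beta_n\ge K_1\Delta$ and $\Delta n\beta_n\ge c\Delta^{2-1/\omega}\ge c$, and $\Delta n\ge K_1$ for small $\Delta$. Lemma \ref{lem:ratchet} gives $n^*\ge c\Delta^{-1/\omega}$.
\end{proof}

\end{document}
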